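\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\mar}{\operatorname{mar}}

\begin{document}
\title{Exact shadowing of finite-width multilayer neural networks\\ by infinite-width training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite-width theories of feature learning are tied to actual networks by estimates that deteriorate exponentially with the training time. This loss is unavoidable when both start from the same initial law, because the sampling fluctuation at width $N$ can grow to order one in $O(\log N)$ steps. Existing polynomial estimates for noiseless training assume stability or fast convergence.

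We show that the exponential loss disappears, with no such assumption, when the error is measured at the initialization. With high probability, a width-$N$ training run of $S$ forward--backward passes has \emph{exactly} the same outputs and kernels as an infinite-width run of the same algorithm on the same data, started within $\mathrm{poly}(S,\log N)/\sqrt N$ of the nominal initialization. The distance is Hellinger for the law of the neurons and Hilbert--Schmidt for the weights. The theorem holds at any depth, for activations including ReLU and $\tanh$, both in the mean field scaling with a finite-rank neuronal embedding and in the maximal update parameterization. The bound does not depend on the data, the loss or the step sizes, and its power of $N$ is optimal.

Consequently, every infinite-width guarantee that survives a perturbation of size $\delta$ of the initialization holds at width $\mathrm{poly}(S,1/\delta)$. In the mean field scaling we also prove a converse, and a version for gradient flow.
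\end{abstract}

\section{Introduction}

Wide networks that learn features are studied through their infinite-width limits. These include the mean field (MF) limit of shallow \cite{mmn,cb} and multilayer \cite{np} networks, and the limit under the maximal update parameterization ($\mu$P) \cite{yh}. A statement about such a limit is useful if it can be carried back to a reasonable width $N$. The general estimates that do this lose a factor at least exponential in the training time, so they do not go beyond times of order $\log N$.

Pham and Nguyen \cite{pn}, extending the shallow analysis of \cite{crbv}, split the $N^{-1/2}$ fluctuation of a multilayer network into a Gaussian term, caused by sampling the neurons, and the linear response of training to that term. They show that the resulting variance tends to zero if the MF limit converges fast enough, with $N\to\infty$ taken first. For shallow networks, \cite{gwb} reaches polynomial times under curvature conditions, and \cite{gb} obtains polynomial bounds uniformly in time when the MF loss decays faster than $t^{-2}$. For every slower power law, exponential width can be necessary \cite{wy}. For Gaussian weight matrices, there are quantitative comparisons for computations of fixed length \cite{amt,oper}. In the related setting of first-order methods, \cite{reeves} reaches $o(\log N)$ steps and shows that this is tight in general, while \cite{lw} goes further for particular message passing algorithms.

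These works ask whether the network stays near one prescribed infinite-width trajectory. In general it does not. This leaves open whether infinite-width theory describes the network at all once the fluctuation has become large. We ask whether the network follows \emph{some} infinite-width trajectory with a nearby starting point. In dynamical systems this property is called shadowing, and it is normally deduced from hyperbolicity \cite{bowen}; see \cite{ol} for an application to the time discretization of optimizers. No such structure is available for neural network training.

\paragraph*{Contributions.}
We prove that shadowing holds without hyperbolicity, for polynomially many steps, and exactly \textbf{(Theorem \ref{thm:main})}. In the MF scaling, the finite network has the same outputs and kernels as the MF limit over a slightly reweighted neuronal ensemble. Under $\mu$P, it has the same outputs and kernels as an infinite-width network with slightly perturbed initial weights. The data and the algorithm are unchanged, and no noise is added. The training may be unstable, chaotic or divergent. The rate $N^{-1/2}$ is optimal up to logarithms, and polynomial growth in the number of passes is necessary \textbf{(Proposition \ref{prop:sharp})}.

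It follows that robust infinite-width guarantees hold at polynomial width \textbf{(Corollary \ref{cor:transfer})}. In the MF scaling, the distance from the initialization to failure is essentially the same at polynomial and at infinite width \textbf{(Theorem \ref{thm:margin})}. For $\tanh$ networks trained by gradient flow, the dynamics considered in \cite{pn}, shadowing holds up to time $N^{c}$ with error $e^{-N^{c}}$ \textbf{(Theorem \ref{thm:flow})}.

\paragraph*{Limitations and potential extensions.}
The shadowing trajectory depends on the run, so the theorem does not predict which nearby trajectory is followed. We do not prove that any particular learning problem is solved robustly. The non-Gaussian part of the initial weights must have finite rank, though the rank may grow as a small power of $N$. Entrywise optimizers such as Adam are not covered. Our upper and lower bounds have different powers of $S$.

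\paragraph*{Notations.}
$K$ is a constant that may change between occurrences. Unless stated otherwise, it depends only on the constant $K_0$ of Assumption \ref{as:1}. We write $f\otimes e$ for the operator $g\mapsto\langle e,g\rangle f$, and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, which is the $L^2$ norm of the kernel. The Hellinger distance is given by $\mathsf h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. For tuples of measures we take the maximum over layers. Bold letters refer to the finite network.

\section{Background on infinite-width limits and assumptions}

\paragraph*{Multilayer network.}
We use one description for all widths. Let $L\ge2$. Each hidden layer $i\in[L-1]$ is a probability space whose points are neurons, and $\cH_i$ is its $L^2$ space. Put $\cH_0=\R^d$ and $\cH_L=\R$. The weights are bounded operators $W_i:\cH_{i-1}\to\cH_i$. At width $N$, each hidden layer is $[N]$ with the uniform measure, so $\langle f,g\rangle=N^{-1}\sum_jf_jg_j$.

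\paragraph*{Training.}
Fix inputs $x_1,\dots,x_S$. Random data independent of the initialization are handled by conditioning. Pass $s$ uses weights $W_i(s)$. Starting from $h_0(s)=x_s$ and $b_L(s)=1$, it computes, for $i\in[L-1]$,
\begin{equation}\label{eq:pass}
\begin{aligned}
H_i(s)&=W_i(s)h_{i-1}(s),& h_i(s)&=\varphi_i(H_i(s)),\\
B_i(s)&=W_{i+1}(s)^*b_{i+1}(s),& b_i(s)&=\varphi_i'(H_i(s))B_i(s).
\end{aligned}
\end{equation}
The output is $y(s)=W_L(s)h_{L-1}(s)=\langle B_{L-1}(s),h_{L-1}(s)\rangle$. Its gradient in $W_i$ is $b_i(s)\otimes h_{i-1}(s)$. The \emph{record} after $s$ passes is
\[
\mathsf R(s)=\big(y(t),\ \langle h_i(t),h_i(t')\rangle,\ \langle b_i(t),b_i(t')\rangle\big)_{t,t'\le s,\ i\in[L-1]} .
\]
It determines the losses, the feature kernels and the tangent kernel on the inputs used. The record of the run is $\mathsf R(S)$. A \emph{training rule} sets
\begin{equation}\label{eq:rule}
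W_i(s)=a_i(s)W_i^0+\sum_{t,t'<s}a_i(s,t,t')\,b_i(t)\otimes h_{i-1}(t'),
\end{equation}
where $W_i^0$ are the initial weights and the coefficients are arbitrary measurable functions of $\mathsf R(s-1)$. For example, stochastic gradient descent with loss $\mathcal L$, labels $Y_t$ and step sizes $\alpha_t$ is
\[
W_i(s)=W_i^0-\sum_{t<s}\alpha_t\,\partial_2\mathcal L(Y_t,y(t))\,b_i(t)\otimes h_{i-1}(t).
\]
Mini-batches, full batches, momentum, weight decay and norm clipping also have the form \eqref{eq:rule}. Evaluating a test point is a pass whose gradient is not used.

\paragraph*{Neuronal embedding and sampling of neurons.}
As in \cite{np,pn}, we start from probability spaces $(\Omega_i,P_i)$, $i\in[L-1]$, here standard Borel, and functions $w_i^0$. We take the middle kernels to have rank at most $r\ge1$:
\[
w_1^0(c)=v_1(c)\in\R^d,\qquad w_i^0(c,c')=u_{i-1}(c)\cdot v_i(c')\quad(1<i<L),\qquad w_L^0(c)=u_{L-1}(c)\in\R,
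\]
where the dot product is in $\R^r$. An \emph{ensemble} is a tuple $Q=(Q_i)$ of probability measures on the $\Omega_i$ under which all $u_i,v_i$ are square integrable. If the neurons of layer $i$ carry a variable $C_i\sim Q_i$, we define
\[
A_1x=v_1(C_1)\cdot x,\qquad A_ig=v_i(C_i)\cdot\E[u_{i-1}(C_{i-1})g],\qquad A_Lg=\E[u_{L-1}(C_{L-1})g].
\]
For the finite network, sample $C_i(j)\sim P_i$, $j\in[N]$, independently. Let $P_i^N$ be their empirical measure and $\mathbf A_i$ the resulting operators. For given $\sigma_i\ge0$, the initial weights are
\[
\mathbf W_i^0=\mathbf A_i+\sigma_i\mathbf G_i .
\]
The matrices $\mathbf G_i$ are independent of each other and of the samples. Their entries are i.i.d.\ centered Gaussians, of variance $1$ for $i=1$, $N^{-1}$ for $1<i<L$, and $N^{-2}$ for $i=L$.

The case $\sigma=0$ is the MF scaling of \cite{np,pn}. The case $w^0=0$, $\sigma_i=1$ is $\mu$P. Constant $w^0$, with $\sigma_i=N^{-1/2}$ in the middle layers, gives the i.i.d.\ initialization used in the experiments of \cite{pn}.

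\paragraph*{Infinite-width limit.}
When $\sigma=0$, the MF limit over $Q$ is the network on the spaces $(\Omega_i,Q_i)$ with initial weights $A_i$. The finite network then has the same record as the MF limit over $P^N$. When $\sigma\neq0$, we also need an infinite-width version of $\mathbf G_i$.

\begin{defn}\label{def:real}
A \emph{realization} of an ensemble $Q$ consists, for each $i\in[L-1]$, of a probability space with separable $L^2$ space $\cH_i$, a variable $C_i\sim Q_i$ on it, and linear isometries $U_i:\cH_{i-1}\to\cH_i$ and $V_{i+1}:\cH_{i+1}\to\cH_i$. Both ranges must consist of centered Gaussian variables, and $C_i$ and the two ranges must be mutually independent. With $V_1=0$ and $U_L=0$, its initial weights are
\[
W_i^0=A_i+\sigma_i(U_i+V_i^*).
\]
\end{defn}

To obtain a realization, adjoin two i.i.d.\ Gaussian sequences to each $\Omega_i$ and map orthonormal bases to them.

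\begin{lem}\label{lem:real}
For given inputs and training rule, all realizations of $Q$ have the same record.
\end{lem}

This is the limit of \cite{yh} in operator form. The vector $U_ih$ is the Gaussian part of a matrix product, and $V_i^*h$ is the correction caused by using the transpose. Operator descriptions of the $\mu$P limit appear in \cite{ccff,oper}, and we claim no novelty for this one.

\paragraph*{Set of assumptions.}
\begin{assumption}\label{as:1}
$P$ is an ensemble. For each $i$, $|\varphi_i(z)|\le K_0(1+|z|)$ and $|\varphi_i'(z)|\le K_0$. Both $\varphi_i(z)$ and $\varphi_i'(z)$ can be computed with at most $K_0$ arithmetic operations, comparisons and evaluations of $\exp$.
\end{assumption}

Any fixed convention for $\varphi_i'$ at kinks is allowed. Examples are ReLU, leaky ReLU, $\tanh$, the sigmoid, ELU and SiLU. We call the activations \emph{piecewise polynomial} if each has at most $K_0$ polynomial pieces of degree at most $K_0$. For a failure probability $\beta\in(0,1)$, put
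\[
\ell=\log\frac{LN}{\beta},\qquad
\mathsf D=\begin{cases}(S+r)^2S&\text{for piecewise polynomial activations},\\(S+r)^4S^2&\text{in general}.\end{cases}
\]

\section{Shadowing of the finite network}

\subsection{Exact shadowing}

\begin{defn}
An ensemble $Q$ is a \emph{$\kappa$-reweighting} of $P$ if $Q_i=\rho_iP_i+\nu_i$ for every $i$, where
\[
0\le\rho_i\le\tfrac43,\qquad\int(\rho_i-1)^2\,dP_i\le\kappa,\qquad0\le\nu_i\le P_i^N,\qquad\nu_i(\Omega_i)\le\kappa .
\]
\end{defn}

Such an ensemble is close to $P$ in a strong sense:
\begin{equation}\label{eq:hell}
\mathsf h(P_i,Q_i)^2\le2-2\int\sqrt{\rho_i}\,dP_i=\int(1-\sqrt{\rho_i})^2dP_i+\nu_i(\Omega_i)\le2\kappa .
\end{equation}
In contrast, $P_i^N$ is at the maximal distance $\sqrt2$ from a non-atomic $P_i$.

\begin{thm}[Exact shadowing]\label{thm:main}
Under Assumption \ref{as:1}, there are constants $K_*,K$ depending only on $K_0$ with the following property. Fix the inputs and the training rule, and suppose that
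\[
\kappa:=K_*\mathsf D\,\ell^2/N\le1 .
\]
With probability at least $1-\beta$, there exist a $\kappa$-reweighting $Q$ of $P$, a realization of $Q$, and finite-rank operators $\Delta_i$ with
\[
\|\Delta_i\|_\HS\le K\sigma_i\sqrt{\kappa(S+\ell)},\qquad i\in[L],
\]
such that the infinite-width network initialized at $A_i+\sigma_i(U_i+V_i^*)+\Delta_i$ has exactly the same record as the width-$N$ network.
\end{thm}

The bound does not involve the input dimension, the data, the loss, the step sizes or the smallest eigenvalue of any kernel. The depth enters through $\log L$ only. We spell out three cases.
\begin{itemize}
\item In the MF scaling, $\Delta_i=0$. The finite network reproduces the MF limit with the same functions $w_i^0$ over a reweighted ensemble.
\item Under $\mu$P, each $\Omega_i$ can be a single point, so $Q=P$. The finite network reproduces a realization of the standard limit with perturbed initial weights. For ReLU the perturbation has size $S^2/\sqrt N$, up to logarithms.
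\item If $\sigma_i=N^{-1/2}$ in the middle layers, the shadow can be taken to have square-integrable kernels. Let $\Pi,\Pi'$ project onto the spans of its vectors $h_{i-1}(s)$ and $b_i(s)$. Replacing $G=U_i+V_i^*$ by $G\Pi+\Pi'G(1-\Pi)$ does not change the run, and this operator has Hilbert--Schmidt norm at most $\sqrt{8S}$. The middle kernels are then within $K\sqrt{(S+\ell)/N}$ of $w_i^0$.
\end{itemize}

\subsection{Sharpness}

\begin{prop}\label{prop:sharp}
There are examples with $\sigma=0$, $r=1$ and identity activations in which the following hold.
\begin{enumerate}
\item[(a)] Let $7\le S\le\sqrt{N/\log N}$. With probability at least $1/2$, no $\kappa$-reweighting with $\kappa<S^2/(100N)$ has the record of the finite network.
\item[(b)] Under gradient descent with step size $\alpha\in(0,1]$, the MF limit over $P$ has output $0$ forever. For every odd $N\ge3$, the output of the finite network exceeds $1/2$ within $K\alpha^{-1}\log(N/\alpha)$ steps.
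\end{enumerate}
\end{prop}

By (a), for piecewise polynomial activations and $r\le S$, the best value of $\kappa$ lies between $S^2/N$ and $S^3/N$, up to logarithms. By (b), the initialization has to be moved, even for an approximate statement.

\subsection{Idea of the proof and discussion}

\paragraph*{The argument.}
Take $\sigma=0$. By \eqref{eq:rule}, a neuron sees the rest of the network only through $O((S+r)^2)$ scalars $\theta$. Its whole history is therefore a function $\Phi_\theta$ of its initial data. In the other direction, the rest of the network sees a layer only through the second moments of these histories. Freeze $\theta$ at its value in the finite run. Any measure $Q_i$ that gives $\Phi_\theta$ the same second moments as $P_i^N$ can then replace $P_i^N$ without changing the record. The task is to find such a measure near $P_i$. At no point do we estimate the distance between two trajectories, which is why no Gr\"onwall factor appears.

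\paragraph*{Technical difficulties.}
First, the moments must be matched exactly, since training may amplify any error. The linear equations for $\rho_i$ can be arbitrarily ill-conditioned, so we do not invert them. We show instead that in every direction some small reweighting of $P_i$ stochastically dominates $P_i^N$, and conclude by convex separation. Only the probabilities of half-spaces enter this step.

Second, $\theta$ depends on the sample, and $\Phi_\theta$ may be discontinuous or have a huge Lipschitz constant. However, $\Phi_\theta$ is computed by a short program. The relevant half-spaces therefore have polynomial VC dimension, and we can treat all $\theta$ at once.

Third, a Gaussian matrix is not a function of independently sampled neurons. We convert the part of it that training explores into $2S$ independent Gaussian variables per neuron. Reweighting destroys their Gaussian law, so we transport them back to exact Gaussians. The cost of this transport is the main term in $\Delta_i$.

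\paragraph*{Origin of the tools.}
The separation argument is in the spirit of the dense model theorem \cite{rttv}, and comparing means by trimming quantiles is familiar in robust statistics \cite{zjs}. Moment matching is used in the opposite direction, to compress a wide layer, in \cite{compress}. The conversion of the Gaussian matrix is Bolthausen's conditioning technique \cite{bolt}, in a form close to those in \cite{lw,reeves}.

\section{Transfer of guarantees between finite and infinite width}

Let $\mathcal S$ be any set of records, for example those in which the final loss on a held-out sample is small.

\begin{cor}\label{cor:transfer}
Under Assumption \ref{as:1}, let $\delta\in(0,1]$. Suppose that the infinite-width record lies in $\mathcal S$ for every ensemble $Q$ with $\mathsf h(P,Q)\le\delta$, every realization of $Q$, and every perturbation of its initial weights with $\|\Delta_i\|_\HS\le\sigma_i\delta$. If
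\[
N\ge K\,\mathsf D\,(S+\ell)\,\ell^2/\delta^2,
\]
then the width-$N$ record lies in $\mathcal S$ with probability at least $1-\beta$. When $\sigma=0$, the factor $S+\ell$ can be omitted.
\end{cor}

This is immediate from Theorem \ref{thm:main} and \eqref{eq:hell}. Nearby trajectories may separate at any speed; they only have to succeed. The set $\mathcal S$ is not enlarged by an error term. The hypothesis ranges over all realizations because the one in Theorem \ref{thm:main} depends on the run.

In the MF scaling there is a converse. Define the \emph{margin} of an ensemble $Q$ by
\[
\mar(Q)=\inf\{\mathsf h(Q,Q'):\text{the record of the MF limit over the ensemble }Q'\text{ is not in }\mathcal S\}.
\]
Thus $\mar(P)$ measures the robustness of the MF limit, and $\mar(P^N)$ that of the finite network.

\begin{thm}\label{thm:margin}
Under Assumption \ref{as:1}, let $\sigma=0$, let $\kappa\le1$ be as in Theorem \ref{thm:main}, and put $\omega(x)=9x\sqrt{\log(e+1/x)}$. With probability at least $1-\beta$, simultaneously for all training rules and all sets $\mathcal S$,
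\[
\mar(P)\le\omega\big(\mar(P^N)+\sqrt\kappa\big),\qquad\mar(P^N)\le\omega\big(\mar(P)+\sqrt\kappa\big).
\]
\end{thm}

In this sense, infinite and polynomial width achieve the same things with an inverse-polynomial margin in polynomially many passes.

Finally we turn to continuous time. For a data distribution $\mathcal P$, let $y^Q(t,x)$ be the output of the MF limit over $Q$ under the gradient flow
\[
\partial_tW_i=-\E_{\mathcal P}\big[(y(X)-Y)\,b_i(X)\otimes h_{i-1}(X)\big].
\]
The output of the finite network is $y^{P^N}$.

\begin{thm}[Gradient flow]\label{thm:flow}
Let $\sigma=0$, $\varphi_i=\tanh$ and $|w_i^0|\le1$, and suppose $|X|,|Y|\le1$ under $\mathcal P$. Let $T\ge2$ and $\varepsilon\in(0,1/3)$.
\begin{enumerate}
\item[(a)] Suppose $\mathcal P$ is supported on $n$ points. There is $K$, depending only on $L$, such that if
\[
\kappa':=\big(nrT\log(1/\varepsilon)\big)^K\ell^2/N\le1,
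\]
then with probability at least $1-\beta$ some $\kappa'$-reweighting $Q$ of $P$ satisfies
$\sup_{t\le T}|y^{P^N}(t,x)-y^Q(t,x)|\le\varepsilon$ at every training input $x$.
\item[(b)] For arbitrary $\mathcal P$, the same holds simultaneously for all $|x|\le1$, with $n$ replaced by $1$ and $K$ depending on $L$ and $d$.
\end{enumerate}
\end{thm}

The risk decreases along the flow. So if the MF risk is $O(t^{-c})$ uniformly on a fixed Hellinger neighborhood of $P$, for any $c>0$ however small, the finite network reaches risk $\varepsilon$ at width $\mathrm{poly}(1/\varepsilon)$ and stays below it.

\appendix
\bigskip\noindent
The appendices are organized as follows.
\begin{itemize}
\item Appendix \ref{ap:prelim} states the main results we quote and proves Lemma \ref{lem:real}.
\item Appendix \ref{ap:match} proves the moment matching lemma.
\item Appendix \ref{ap:neuron} writes the finite run as a function of independent neurons.
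\item Appendix \ref{ap:shadow} proves Theorems \ref{thm:main} and \ref{thm:margin}.
\item Appendices \ref{ap:flow} and \ref{ap:sharp} prove Theorem \ref{thm:flow} and Proposition \ref{prop:sharp}.
\end{itemize}

\section{Preliminaries}\label{ap:prelim}

\begin{enumerate}
\item[(F1)] \cite[Theorem 8.14]{ab}. Suppose a class of sets has $p$ real parameters, and membership is decided by at most $t$ arithmetic operations, comparisons and exponentials, of which at most $q$ are exponentials. Then its VC dimension is at most $(p(q+1))^2+11p(q+1)\big(t+\log_2(9p(q+1))\big)$.
\item[(F2)] \cite[Theorem 2.2]{gj}. If membership is a Boolean formula in $n$ polynomial equalities or inequalities of degree at most $k$, the VC dimension is at most $2p\log_2(8ekn)$.
\item[(F3)] \cite[Theorem 5.1]{bbl}, with Sauer's lemma. Let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$. For a class of VC dimension $v$, with probability at least $1-\beta'$, every set $E$ in the class satisfies
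\[
|\mu^N(E)-\mu(E)|\le\epsilon\sqrt{\max(\mu^N(E),\mu(E))},\qquad\epsilon=2\sqrt{\frac{v\log(2N+1)+\log(8/\beta')}N}.
\]
In particular, $|\sqrt{\mu^N(E)}-\sqrt{\mu(E)}|\le\epsilon$. Our classes are jointly Borel in the point and a Euclidean parameter, so the usual measurability condition holds.
\item[(F4)] \cite{tal}. If $\gamma$ is a standard Gaussian measure and $f\gamma$ is a probability measure, they have a coupling with $\E|z-z'|^2\le2\int f\log f\,d\gamma$. If $f$ depends measurably on a parameter, the coupling can be chosen measurably \cite[Corollary 5.22]{vil}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:real}]
We show, in the order of computation, that each vector in layer $i$ is a function of $C_i$ and the variables $U_ih_{i-1}(t)$, $V_{i+1}b_{i+1}(t)$ met so far. Moreover, neither this function nor the joint law of its arguments depends on the realization.

The law is determined by $Q_i$ and by inner products of vectors already computed. By \eqref{eq:pass} and \eqref{eq:rule}, the only terms left to examine are $V_i^*h_{i-1}(s)$ and $U_{i+1}^*b_{i+1}(s)$. If $f$ is orthogonal to all $b_i(t)$ with $t<s$, then $V_if$ is centered and independent of $h_{i-1}(s)$. Hence $V_i^*h_{i-1}(s)$ lies in the span of these $b_i(t)$. It is determined there by the numbers $\E[h_{i-1}(s)\,V_ib_i(t)]$, which are known by induction. The other term is treated in the same way, with the span of $h_i(t)$, $t\le s$. Finally, $y(s)$ is an inner product in layer $L-1$.
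\end{proof}

\section{Exact moment matching by a small reweighting}\label{ap:match}

The bounds in the next lemma do not depend on the dimension, size or conditioning of $F$.

\begin{lem}\label{lem:match}
Let $\mu,\mu'$ be probability measures on one space, and let $F$ be an $\R^k$-valued function integrable under both. Let $0<\epsilon\le1/6$, and suppose that
\begin{equation}\label{eq:half}
|\sqrt{\mu(E)}-\sqrt{\mu'(E)}|\le\epsilon\qquad\text{for all }E=\{\lambda\cdot F>\tau\},\ \lambda\in\R^k,\ \tau\in\R .
\end{equation}
Then there is a probability measure $\tilde\mu=\rho\mu+\rho'\mu'$ with $\int F\,d\tilde\mu=\int F\,d\mu'$ and
\begin{equation}\label{eq:constr}
0\le\rho\le\tfrac43,\quad0\le\rho'\le1,\quad\int(\rho-1)^2d\mu\le6\epsilon^2\log\tfrac1\epsilon,\quad\int\rho'd\mu'\le6\epsilon^2\log\tfrac1\epsilon .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: reduction to one direction.} The pairs $(\rho,\rho')$ that satisfy \eqref{eq:constr} and give total mass one form a convex, weakly compact subset of $L^2(\mu)\times L^2(\mu')$. The map $(\rho,\rho')\mapsto\int F\,d\tilde\mu$ is weakly continuous on this set, because the densities are uniformly bounded and $F$ is integrable. Its image is therefore compact and convex. By separation, it suffices to find, for each $g=\lambda\cdot F$, one admissible pair with $\int g\,d\tilde\mu\ge\int g\,d\mu'$.

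\emph{Step 2: reweighting by rank.} Put $q_0=9\epsilon^2\le1/4$ and
\[
\psi(q)=\begin{cases}1,&0\le q<q_0,\\1+\epsilon q^{-1/2},&q_0\le q\le1/2,\\1-\epsilon(1-q)^{-1/2},&1/2<q\le1-q_0,\\0,&1-q_0<q\le1.\end{cases}
\]
Then $0\le\psi\le4/3$ and $\int_0^1\psi=1-q_0$. Also
\[
q_0\le\int_0^1(\psi-1)^2=q_0+2\epsilon^2\log\frac1{2q_0}\le6\epsilon^2\log\frac1\epsilon .
\]
Define the randomized rank $\pi(z,a)=\mu(g>g(z))+a\,\mu(g=g(z))$ for $a\in[0,1]$. Under $\mu\otimes\mathrm{Leb}$ it is uniform on $[0,1]$, and $\{g>\tau\}=\{\pi<\mu(g>\tau)\}$ up to a null set. Define $\pi'$ in the same way from $\mu'$, and set
\[
\rho(z)=\int_0^1\psi(\pi(z,a))\,da,\qquad\rho'(z)=\int_0^1\mathbf 1\{\pi'(z,a)<q_0\}\,da .
\]
This pair has total mass one, and it satisfies \eqref{eq:constr} by Jensen's inequality.

\emph{Step 3: stochastic domination.} Fix $\tau$, and write $q=\mu(g>\tau)$, $q'=\mu'(g>\tau)$ and $\bar q=\min(q,1-q)$. Then
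\[
\tilde\mu(g>\tau)=\int_0^q\psi+\min(q',q_0).
\]
We claim that this is at least $q'$. The claim is clear if $q'\le q_0$, so assume $q'>q_0$. Inequality \eqref{eq:half} passes to monotone limits, so it also applies to $\{g\le\tau\}$. The two applications give $q'\le q+2\epsilon\sqrt q+\epsilon^2$ and $q'\le q+2\epsilon\sqrt{1-q}$. Hence $q'\le q+2\epsilon\sqrt{\bar q}+\epsilon^2$. On the other hand,
\[
\int_0^q\psi+q_0=\begin{cases}q+9\epsilon^2,&q<q_0,\\q+2\epsilon\sqrt{\bar q}+3\epsilon^2,&q_0\le q\le1-q_0,\\1,&q>1-q_0.\end{cases}
\]
In the first case $2\epsilon\sqrt{\bar q}\le6\epsilon^2$, so the claim holds in all three cases. Thus $g$ is stochastically larger under $\tilde\mu$ than under $\mu'$, and $\int g\,d\tilde\mu\ge\int g\,d\mu'$.
\end{proof}

\section{The finite run as a function of independent neurons}\label{ap:neuron}

\subsection{The explored part of a Gaussian matrix}

Fix $i\in[L]$ and omit it from the notation when possible. Let $e_1,\dots,e_S$ be the Gram--Schmidt orthonormalization of $\mathbf h_{i-1}(1),\dots,\mathbf h_{i-1}(S)$, with $e_s=0$ when a vector lies in the span of its predecessors. Define $f_s$ in the same way from $\mathbf b_i(s)$. As exceptions, set all $f_s=0$ when $i=1$, and all $e_s=0$ when $i=L$. Let $\Pi_s$ and $\Pi_s'$ project onto the spans of $e_1,\dots,e_s$ and $f_1,\dots,f_s$.

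Take auxiliary vectors $g_s,g_s'\sim\mathcal N(0,I_N)$, independent across $s$ and $i$ and independent of the network. Define
\[
\xi_s=(1-\Pi'_{s-1})\mathbf Ge_s+\Pi'_{s-1}g_s\quad(i<L),\qquad
\zeta_s=(1-\Pi_s)\mathbf G^*f_s+\Pi_sg_s'\quad(i>1),
\]
except that $\xi_s=g_s$ if $e_s=0$, and $\zeta_s=g_s'$ if $f_s=0$. Put
\[
\Gamma=\sum_s\xi_s\otimes e_s+\sum_sf_s\otimes\zeta_s,\qquad M=\Pi_S'(\mathbf G-\Gamma)\Pi_S .
\]
Here and below, terms with $e_s=0$ or $f_s=0$ are omitted.

\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(i)] All the vectors $\xi_{i,s},\zeta_{i,s}$ are independent with law $\mathcal N(0,I_N)$, and are independent of the samples $C_i(j)$.
\item[(ii)] $\mathbf G\Pi_S=(\Gamma+M)\Pi_S$ and $\mathbf G^*\Pi'_S=(\Gamma+M)^*\Pi'_S$.
\item[(iii)] Given the network, $N\|M\|_\HS^2$ is a $\chi^2$ variable with at most $S^2$ degrees of freedom.
\end{enumerate}
\end{lem}

\begin{proof}
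(i) Since $\mathbf y(s)=\langle\mathbf B_{L-1}(s),\mathbf h_{L-1}(s)\rangle$, the run accesses the Gaussian matrices only through the products $\mathbf Ge_s$ and $\mathbf G^*f_s$. Reveal these in the order in which they are needed. Condition on the samples, and on the products and auxiliary vectors revealed so far.

We maintain by induction that the unexplored blocks $(1-\Pi')\mathbf G_i(1-\Pi)$, with the current projections, are conditionally independent and distributed as the same blocks of fresh Gaussian matrices. Suppose the next product is $\mathbf Ge_s$ with $e_s\ne0$. The vector $e_s$ and the part $\Pi'_{s-1}\mathbf Ge_s$ are already known. The remaining part is one column of the unexplored block in a suitable orthonormal basis. It is a standard Gaussian vector in the range of $1-\Pi'_{s-1}$, independent of the other columns. This preserves the induction hypothesis and shows that $\xi_s$ has conditional law $\mathcal N(0,I_N)$. The latter is also true when $e_s=0$. Backward products are treated symmetrically.

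(ii) For $e_s\neq0$, the vector $(\mathbf G-\Gamma)e_s=\mathbf Ge_s-\xi_s-\sum_t\langle\zeta_t,e_s\rangle f_t$ lies in the range of $\Pi'_S$. Hence $(\mathbf G-\Gamma)\Pi_S=M$. The adjoint statement is proved in the same way.

(iii) For nonzero $e_s$ and $f_t$,
\[
\langle f_t,Me_s\rangle=\langle f_t,\mathbf Ge_s\rangle-\langle f_t,\xi_s\rangle-\langle\zeta_t,e_s\rangle
=\begin{cases}-\langle g_t',e_s\rangle,&t\ge s,\\-\langle f_t,g_s\rangle,&t<s.\end{cases}
\]
Given the network, these entries are independent $\mathcal N(0,1/N)$ variables.
\end{proof}

\subsection{Histories of neurons}

Fix a hidden layer $i$. Attach to neuron $j$ the vector $z_i(j)=(\xi_{i,s}(j),\zeta_{i+1,s}(j))_{s\le S}\in\R^{2S}$. By Lemma \ref{lem:gauss}(i), the pairs $(C_i(j),z_i(j))$ are i.i.d.\ with law $\mu_i=P_i\otimes\gamma$, where $\gamma=\mathcal N(0,I_{2S})$. Let $\mu_i^N$ be their empirical measure. Put
\[
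Z_i(c,z)=(v_i(c),u_i(c),z),
\]
with $v_1(c)$ replaced by $(v_1(c)\cdot x_s)_{s\le S}$ when $i=1$. This vector has at most $3S+2r$ coordinates.

Given coefficient vectors $\theta=(\theta_s,\theta_s')_{s\le S}$, define functions of $Z$ recursively by
\begin{equation}\label{eq:hist}
\begin{aligned}
H(s)&=\theta_s\cdot\big(Z,b(1),\dots,b(s-1)\big),& h(s)&=\varphi_i(H(s)),\\
B(s)&=\theta_s'\cdot\big(Z,h(1),\dots,h(s)\big),& b(s)&=\varphi_i'(H(s))B(s).
\end{aligned}
\end{equation}
Let $\Phi_\theta(c,z)$ be the vector $(Z,h(1),\dots,h(S),b(1),\dots,b(S))$ evaluated at $Z=Z_i(c,z)$, and let $F_\theta=\Phi_\theta\Phi_\theta^\top$. By Assumption \ref{as:1}, $\Phi_\theta$ grows at most linearly in $Z$. Hence $F_\theta$ is $\mu_i$-integrable.

\begin{lem}\label{lem:hist}
There is a random $\theta=\theta(i)$ such that, for every $j$, the recursion \eqref{eq:hist} at $Z_i(C_i(j),z_i(j))$ gives the $j$-th coordinates of $\mathbf H_i(s),\mathbf h_i(s),\mathbf B_i(s),\mathbf b_i(s)$.
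\end{lem}

\begin{proof}
By \eqref{eq:rule}, $\mathbf H_i(s)$ is a linear combination of $\mathbf A_i\mathbf h_{i-1}(s)$, $\mathbf G_i\mathbf h_{i-1}(s)$ and the $\mathbf b_i(t)$ with $t<s$. The first vector is a combination of coordinates of $Z_i$. The second is a combination of the nonzero $\mathbf G_ie_t$ with $t\le s$, and each of these differs from $\xi_{i,t}$ by a combination of $\mathbf b_i(1),\dots,\mathbf b_i(t-1)$. This gives $\theta_s$.

Likewise, $\mathbf B_i(s)$ is a combination of the coordinates of $u_i$, the $\zeta_{i+1,t}$ and the $\mathbf h_i(t)$ with $t\le s$. This gives $\theta_s'$.
\end{proof}

\begin{lem}\label{lem:vc}
There is $K_1\ge1$, depending only on $K_0$, such that the following holds for $\epsilon^2=K_1\mathsf D\ell/N$. With probability at least $1-\beta/3$, condition \eqref{eq:half} holds for $(\mu_i,\mu_i^N,F_\theta)$ simultaneously for all $i$ and all $\theta$.
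\end{lem}

\begin{proof}
View the sets $\{\lambda\cdot F_\theta>\tau\}$ as sets of values of $Z$. They have at most $K(S+r)^2$ real parameters $(\theta,\lambda,\tau)$. Membership is decided by $K(S+r)^2$ operations, of which at most $KS$ are exponentials. By (F1), the VC dimension is at most $K(S+r)^4S^2$.

In the piecewise polynomial case, split according to the piece or breakpoint that contains each $H(s)$. This writes membership as a Boolean formula in at most $K^S$ polynomial conditions of degree at most $K^S$. By (F2), the VC dimension is at most $K(S+r)^2S$.

Now apply (F3) in each layer with $\beta'=\beta/(3L)$.
\end{proof}

\section{Construction of the shadow: Proof of Theorems \ref{thm:main} and \ref{thm:margin}}\label{ap:shadow}

We first give a criterion for two networks to have the same record. In this lemma the bold network may have any width.

\begin{lem}\label{lem:inter}
Consider two networks with the same inputs and training rule. For $i\in[L-1]$, let $J_i$ be a linear isometry from a subspace of the $i$-th $L^2$ space of the bold network into that of the other network. Let $J_0,J_L$ be identities. Suppose that for all $s$ and all $i\in[L-1]$ the following expressions are defined and satisfy
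\begin{align}
J_i\mathbf h_i(s)&=\varphi_i(J_i\mathbf H_i(s)),& J_i\mathbf b_i(s)&=\varphi_i'(J_i\mathbf H_i(s))\,J_i\mathbf B_i(s),\label{eq:I1}\\
W_i^0J_{i-1}\mathbf h_{i-1}(s)&=J_i\mathbf W_i^0\mathbf h_{i-1}(s),&(W_{i+1}^0)^*J_{i+1}\mathbf b_{i+1}(s)&=J_i(\mathbf W_{i+1}^0)^*\mathbf b_{i+1}(s).\label{eq:I2}
\end{align}
Then the two records coincide.
\end{lem}

\begin{proof}
We show, in the order of computation, that every vector of the second network is the image of its bold counterpart. Suppose this holds before pass $s$. The $J_i$ preserve inner products, and outputs are inner products, so the records $\mathsf R(s-1)$ agree. Hence so do the coefficients in \eqref{eq:rule}.

If $h_{i-1}(s)=J_{i-1}\mathbf h_{i-1}(s)$, then \eqref{eq:I2} gives
\[
H_i(s)=a_i(s)J_i\mathbf W_i^0\mathbf h_{i-1}(s)+\sum_{t,t'<s}a_i(s,t,t')\langle\mathbf h_{i-1}(t'),\mathbf h_{i-1}(s)\rangle J_i\mathbf b_i(t)=J_i\mathbf H_i(s),
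\]
and \eqref{eq:I1} gives $h_i(s)=J_i\mathbf h_i(s)$. The backward pass uses the other two identities in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\epsilon$ from Lemma \ref{lem:vc} and $K_*=36K_1$, so that $\kappa=36\epsilon^2\ell$. The condition $\kappa\le1$ forces $N\ge2$, hence $\ell\ge1$ and $N^{-1/2}\le\epsilon\le1/6$. In particular, $6\epsilon^2\log(1/\epsilon)\le\kappa$.

By Lemma \ref{lem:gauss} and $\chi^2$ tail bounds, with probability at least $1-\beta$ the conclusion of Lemma \ref{lem:vc} holds together with
\begin{equation}\label{eq:good}
\max_{i,j}|z_i(j)|^2\le K(S+\ell),\qquad\max_i\|M_i\|_\HS^2\le K(S^2+\ell)/N\le K\kappa .
\end{equation}
Fix an outcome in this event. The rest of the proof is deterministic. The conclusion does not mention the auxiliary vectors, so they can be integrated out at the end.

\emph{Step 1: the ensemble.} Apply Lemma \ref{lem:match} to $(\mu_i,\mu_i^N,F_{\theta(i)})$. This gives $\tilde\mu_i=\rho\mu_i+\rho'\mu_i^N$ with
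\begin{equation}\label{eq:gram}
\int\Phi_{\theta(i)}\Phi_{\theta(i)}^\top\,d\tilde\mu_i=\int\Phi_{\theta(i)}\Phi_{\theta(i)}^\top\,d\mu_i^N .
\end{equation}
Let $Q_i$ be its marginal on $\Omega_i$. Then $Q_i=\rho_iP_i+\nu_i$, where $\rho_i(c)=\int\rho(c,z)\gamma(dz)$ and $\nu_i$ is the marginal of $\rho'\mu_i^N$. By \eqref{eq:constr} and Jensen's inequality, $Q$ is a $\kappa$-reweighting of $P$.

\emph{Step 2: restoring the Gaussian law.} We construct a triple $(C_i,\tilde z_i,\bar z_i)$ with $(C_i,\tilde z_i)\sim\tilde\mu_i$ and $(C_i,\bar z_i)\sim Q_i\otimes\gamma$, treating the two parts of $\tilde\mu_i$ separately. On the part $\rho\mu_i$, given $C_i=c$, couple $\rho(c,\cdot)\gamma/\rho_i(c)$ with $\gamma$ by (F4). On the part $\rho'\mu_i^N$, draw $\bar z_i\sim\gamma$ independently.

The function $\phi(x)=x\log x-x+1$ satisfies $0\le\phi(x)\le(x-1)^2$. Therefore
\begin{equation}\label{eq:cost}
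\E|\tilde z_i-\bar z_i|^2\le2\Big(\int\phi(\rho)\,d\mu_i-\int\phi(\rho_i)\,dP_i\Big)+\kappa\Big(\max_j|z_i(j)|^2+2S\Big)\le K\kappa(S+\ell).
\end{equation}
Write $\bar z_i=(\bar\xi_{i,s},\bar\zeta_{i+1,s})_{s\le S}$. Adjoin two independent sequences of i.i.d.\ standard Gaussians, independent of the triple, which we call the spare variables. Let $\cH_i$ be the $L^2$ space of the resulting probability space.

\emph{Step 3: the isometries.} Let $\mathcal V_i\subset\R^N$ consist of the vectors $\big(\lambda\cdot\Phi_{\theta(i)}(C_i(j),z_i(j))\big)_{j\le N}$. Let $J_i$ send such a vector to $\lambda\cdot\Phi_{\theta(i)}(C_i,\tilde z_i)\in\cH_i$. By \eqref{eq:gram}, $J_i$ is well defined and isometric. Extend it by zero on $\mathcal V_i^\perp$.

The same recursion \eqref{eq:hist} holds on both sides, so Lemma \ref{lem:hist} gives \eqref{eq:I1}. The space $\mathcal V_i$ contains $e_{i+1,s}$, $f_{i,s}$, $\xi_{i,s}$ and $\zeta_{i+1,s}$, and $(J_i\xi_{i,s},J_i\zeta_{i+1,s})_{s\le S}=\tilde z_i$. It also contains the sampled coordinates of $u_i$ and $v_i$ (the functions $v_1\cdot x_s$ when $i=1$). Hence \eqref{eq:I2} holds for the operators $A_i$ and $\mathbf A_i$.

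\emph{Step 4: the realization.} All the spaces $\cH_i$ are now fixed. For $i<L$, the nonzero vectors $J_{i-1}e_{i,s}$ are orthonormal. Let $U_i$ send them to the $\bar\xi_{i,s}$, and send an orthonormal basis of their orthogonal complement to distinct variables of the first spare sequence in layer $i$. For $i>1$, define $V_i$ in the same way, with $V_iJ_if_{i,s}=\bar\zeta_{i,s}$ and the second spare sequence in layer $i-1$. Since $(C_i,\bar z_i)\sim Q_i\otimes\gamma$, this is a realization of $Q$.

Put
\[
\bar\Gamma_i=\sum_s\bar\xi_{i,s}\otimes J_{i-1}e_{i,s}+\sum_sJ_if_{i,s}\otimes\bar\zeta_{i,s}.
\]
Every vector in the range of a $J_i$ is orthogonal to the spare variables. It follows that $U_i+V_i^*$ agrees with $\bar\Gamma_i$ on the vectors $J_{i-1}e_{i,s}$, and that their adjoints agree on the vectors $J_if_{i,s}$.

\emph{Step 5: the perturbation.} Define
\[
\Delta_i=\sigma_i\big(J_i(\Gamma_i+M_i)J_{i-1}^*-\bar\Gamma_i\big).
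\]
By Step 4 and Lemma \ref{lem:gauss}(ii), the operator $\sigma_i(U_i+V_i^*)+\Delta_i$ maps $J_{i-1}e_{i,s}$ to $\sigma_iJ_i\mathbf G_ie_{i,s}$. Its adjoint maps $J_if_{i,s}$ to $\sigma_iJ_{i-1}\mathbf G_i^*f_{i,s}$. Together with Step 3, this proves \eqref{eq:I2} for $W_i^0=A_i+\sigma_i(U_i+V_i^*)+\Delta_i$. By Lemma \ref{lem:inter}, the records coincide.

Finally,
\[
\Delta_i=\sigma_i\Big(\sum_s(J_i\xi_{i,s}-\bar\xi_{i,s})\otimes J_{i-1}e_{i,s}+\sum_sJ_if_{i,s}\otimes(J_{i-1}\zeta_{i,s}-\bar\zeta_{i,s})+J_iM_iJ_{i-1}^*\Big).
\]
By orthonormality, the two sums, when present, have squared Hilbert--Schmidt norms at most $\E|\tilde z_i-\bar z_i|^2$ and $\E|\tilde z_{i-1}-\bar z_{i-1}|^2$. The bound on $\Delta_i$ follows from \eqref{eq:good} and \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:margin}]
When $\sigma=0$, the variable $z$ can be dropped. The proof of Lemma \ref{lem:hist} then shows that the MF limit over any ensemble, under any training rule, has the form \eqref{eq:hist} for some coefficients $\theta(i)$. Work on the event of Lemma \ref{lem:vc} for $(P_i,P_i^N)$, which does not depend on the rule or on $\mathcal S$. Note that $\epsilon\le\sqrt\kappa$.

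Let $Q'$ be an ensemble whose record is not in $\mathcal S$, with coefficients $\theta(i)$. Put $x=\mathsf h(P^N,Q')+\sqrt\kappa$. The triangle inequality in $L^2$ gives $|\sqrt{P_i^N(E)}-\sqrt{Q_i'(E)}|\le\mathsf h(P^N,Q')$ for every set $E$. Hence \eqref{eq:half} holds for $(P_i,Q_i',F_{\theta(i)})$ with $x$ in place of $\epsilon$.

If $x\le1/6$, Lemma \ref{lem:match} gives an ensemble $Q$ under which each $\Phi_{\theta(i)}$ has the same second moments as under $Q'$. By Step 3 above and Lemma \ref{lem:inter}, $Q$ has the same record as $Q'$. The computation \eqref{eq:hell} gives $\mathsf h(P,Q)^2\le12x^2\log(1/x)\le\omega(x)^2$. If $x>1/6$, take $Q=Q'$ and use $\mathsf h\le\sqrt2\le\omega(x)$.

In both cases $\mar(P)\le\omega(x)$. Since $\omega$ is continuous and increasing, taking the infimum over $Q'$ proves the first inequality. Exchanging $P$ and $P^N$ proves the second.
\end{proof}

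\section{Continuous time: Proof of Theorem \ref{thm:flow}}\label{ap:flow}

Euler's method would need exponentially many steps to reach the required accuracy. We use a method of polynomially high order, which is still a training rule.

\begin{proof}[Proof of (a)]
Constants here may depend on $L$, but not on the ensemble.

\emph{Step 1: analyticity.} Regard the weights as bounded kernels, with the supremum norm. The risk is non-increasing, so $\E_{\mathcal P}|y(X)-Y|\le2$ and $|\partial_tw_i|\le2\prod_{j>i}\|w_j\|_\infty$. Backward induction on $i$ bounds all weights by some $\Lambda_0\le T^K$ up to time $T+2$. Let $\mathcal B$ be the real ball of radius $\Lambda_0+1$.

The function $\tanh$ and its derivative are holomorphic and bounded on $|\mathrm{Im}\,z|\le1$. By induction over the layers, there is $\Lambda\in[2,T^K]$ such that the vector field and the outputs are holomorphic and bounded by $\Lambda$ on the complex ball of radius $1/\Lambda$ around any point of $\mathcal B$. By Cauchy's estimate, they are $\Lambda^2$-Lipschitz on $\mathcal B$.

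\emph{Step 2: a method of order $k$.} Let $E_m(\tau,w)$ be the result of $m$ Euler steps of size $\tau/m$ from $w\in\mathcal B$. For complex $|\tau|<\tau_0:=\Lambda^{-2}$, both $E_m(\tau,w)$ and the exact flow are holomorphic in $\tau$ and stay within $1/\Lambda$ of $w$. Put
\[
\Psi(\tau,w)=\sum_{m=1}^kc_mE_m(\tau,w),\qquad c_m=\prod_{l\le k,\ l\ne m}\frac m{m-l}.
\]
We have $\sum_mc_m=1$ and $\sum_m|c_m|\le(2k)^{k-1}/(k-1)!\le(2e)^k$. The extrapolated Euler method $\Psi$ is an explicit Runge--Kutta method of order $k$ \cite[Section II.9]{hnw}. That is, its Taylor series in $\tau$ agrees with that of the flow through degree $k$. This is an algebraic identity, so it holds in a Banach space as well.

Take $\tau=\tau_0/(24k)$. By the Schwarz lemma, the error of one step is at most $(1+(2e)^k)24^{-k-1}\le4^{-k}$. By Gr\"onwall's inequality, the error at all grid times up to $T+1$ is at most
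\[
\eta=(T+1)\tau^{-1}4^{-k}e^{\Lambda^2(T+1)},
\]
provided $\eta\le1/2$, which keeps the comparison inside $\mathcal B$.

\emph{Step 3: shadowing the method.} At every stage, the weights equal $W^0$ plus a linear combination of earlier gradients, with coefficients that depend on earlier outputs. The method is therefore a training rule, the same for all ensembles, with $S\le Knk^2T/\tau$ passes. Theorem \ref{thm:main} gives a reweighting $Q$ on which its outputs agree with those on $P^N$. So for each training input $x$, the function $f(t)=y^{P^N}(t,x)-y^Q(t,x)$ satisfies $|f|\le2\Lambda^2\eta$ at the grid times.

\emph{Step 4: intermediate times.} The function $f$ is holomorphic and bounded by $2\Lambda$ on the disc of radius $\tau_0$ around each $t\in[0,T+1]$. Interpolate it at $k+1$ consecutive grid times, which span an interval of length $\tau_0/24$. The Lebesgue constant of these nodes is at most $2^k$. The Lagrange remainder formula and Cauchy's estimate give
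\[
\sup_{t\le T}|f(t)|\le2^{k+1}\Lambda^2\eta+2\Lambda\,24^{-k-1}.
\]
This is at most $\varepsilon$ for $k=\lceil K\Lambda^2T\log(1/\varepsilon)\rceil$. Then $S\le n(T\log(1/\varepsilon))^K$, which gives the stated $\kappa'$.
\end{proof}

\begin{proof}[Proof of (b)]
Now let the constants and $\Lambda$ depend on $d$ too. For weights in $\mathcal B$, the functions $y(x)$ and $b_i(x,c')h_{i-1}(x,c)$, and their product, are holomorphic in $x$ and bounded by $\Lambda$ on the complex $1/\Lambda$-neighborhood of $[-1,1]^d$, after enlarging $\Lambda\le T^K$. Truncating their Chebyshev series at degree $p$ in each variable leaves a uniform error at most $\eta_p=\Lambda^Ke^{-p/(K\Lambda)}$.

By Tchakaloff's theorem \cite{bt}, there is a probability measure $\mathcal P'$ on at most $2(p+1)^d$ points of the data domain that gives the same values of $\E q(X)$ and $\E[Yq(X)]$ as $\mathcal P$, for all polynomials $q$ of that degree. The two vector fields differ by at most $K\eta_p$ on $\mathcal B$. Thus, for every ensemble, replacing $\mathcal P$ by $\mathcal P'$ changes the outputs up to time $T$ by at most $K\Lambda^2Te^{\Lambda^2T}\eta_p$.

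Apply the proof of (a) to $\mathcal P'$ with accuracy $\varepsilon'$, adding the $(p+1)^d$ points of the Chebyshev grid as inputs of mass zero. That grid has Lebesgue constant at most $(K\log p)^d$. So the two outputs under $\mathcal P'$ differ by at most $(K\log p)^d(\varepsilon'+\eta_p)$ on the whole cube. Choose $p=\lceil K\Lambda^3T\log(1/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(4(K\log p)^d)$. The total error is then at most $\varepsilon$, and the number of passes is at most $(T\log(1/\varepsilon))^K$.
\end{proof}

\section{Lower bounds: Proof of Proposition \ref{prop:sharp}}\label{ap:sharp}

\begin{proof}[Proof of (a)]
Take $L=2$ and $d=S$. Let $P_1$ be uniform on $\{\pm1\}^S$, let $v_1(c)=c$, let $x_s$ be the $s$-th basis vector, and keep the weights fixed. The record contains the mean of $\chi(c)=(c_sc_t)_{s<t}$. The $n=\binom S2\ge21$ coordinates of $\chi$ are pairwise independent random signs.

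Let $m=\int\chi\,dP_1^N$. Then $|m|^2$ has mean $n/N$ and variance at most $2n/N^2$. By Chebyshev's inequality, $|m|^2\ge n/(2N)$ except with probability $8/21$.

The matrix Chernoff bound \cite{tropp} says that independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose sum has mean $I$, have a sum of norm at least $t\ge e$ with probability at most $n(e/t)^{t/R}$. With $R=n/N$ and $t=e^2$, it gives $\|\int\chi\chi^\top dP_1^N\|\le e^2$ except with probability $ne^{-e^2N/n}\le N^{-13}$.

Suppose both bounds hold and a $\kappa$-reweighting has the same record. Then
\[
m=\int(\rho_1-1)\chi\,dP_1+\int\chi\,d\nu_1 .
\]
The first term has norm at most $\sqrt\kappa$ by Bessel's inequality. The second has norm at most $e\sqrt\kappa$, by the Cauchy--Schwarz inequality and $\nu_1\le P_1^N$. Hence $\kappa\ge n/(2(1+e)^2N)\ge S^2/(100N)$.
\end{proof}

\begin{proof}[Proof of (b)]
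Take $L=3$, $d=1$, the single example $x=Y=1$, and the squared loss. Let $v_1$ and $u_1$ be independent random signs, and let $v_2=1$ and $u_2=0$. All neurons of the second layer remain identical. Write $v,u\in\cH_1$ for the current weights of the first two layers, and $a\in\R$ for the last weight. Put $H=\langle u,v\rangle$ and $\Sigma=\|u\|^2+\|v\|^2$. The output is $aH$.

With $g=\alpha(1-aH)$, one step gives $u^+=u+gav$ and $v^+=v+gau$, so
\[
a^+=a+gH,\qquad H^+=(1+g^2a^2)H+ga\Sigma,\qquad\Sigma^+=(1+g^2a^2)\Sigma+4gaH .
\]
In the MF limit, $a=H=0$ forever.

For odd $N$, initially $a=0$, $\Sigma=2$ and $|H|\ge1/N$. Changing the signs of $u$ and $a$ if necessary, assume $H>0$. As long as $aH\le1/2$, we have $g\ge\alpha/2$, and the inequalities $a,H\ge0$ and $\Sigma\ge2$ persist. Therefore
\[
a^++H^+\ge(1+\alpha/2)(a+H),\qquad a^+H^+\ge(\alpha/2)^2(a+H)^2 .
\]
So $aH$ exceeds $1/2$ within $K\alpha^{-1}\log(N/\alpha)$ steps.
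\end{proof}

\end{document}
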